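# Monte Carlo estimation from a reversible kernel: an efficiency bound and a random walk that nearly attains it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested sampling, splitting and tempering estimate the mean of a non-negative variable $X=g(U)$ by drawing from a prior and moving the draws with a Markov kernel. Given a kernel reversible for the prior, we determine the smallest achievable product of cost and variance, on every problem and up to a factor 4. The competitors are all adaptive algorithms that remain unbiased, with bounded variance, under small reversible perturbations of the prior and the kernel. Each of them is matched within this factor by independent excursions of a suitably weighted random walk. This estimator stops by itself and is unbiased without burn-in or mixing assumptions. We then show that, whatever the kernel, cost times relative variance is at least $(2.276\ldots-o(1))H^2$ for all these algorithms, where $H\to\infty$ is the Kullback–Leibler divergence of the posterior from the prior. The constant is the best possible. Finally, for heavy-tailed $X$ we characterise when such an algorithm with finite variance and finite expected cost exists, and we find the critical tail index for the usual Gaussian kernel with a fixed step.

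## 1 Introduction

The evidence of a Bayesian model with prior $\pi$ and likelihood $g\ge0$ is
$$m=\int g\,d\pi=\int_0^\infty p_x\,dx,\qquad p_x=\mathrm P[X>x],\quad X=g(U),\quad U\sim\pi .$$
Nested sampling (Skilling 2006) estimates it by driving particles through the sets $\{g>x\}$. Walter (2017) placed this method in one framework with the Last Particle Algorithm (Guyader et al. 2011) and the Tootsie Pop Algorithm (Huber and Schott 2011). In that framework a small probability $p$ costs about $\log^2(1/p)$ draws per unit of relative variance. Moreover, any moment of $X$ of order larger than 1 yields an unbiased estimator of $m$ with finite variance and finite expected cost.

These results assume exact draws from $\pi(\cdot\mid g>x)$. In practice one has a kernel $P$, reversible for $\pi$, and one pays an evaluation of $g$ each time it is used. Particular algorithms have been analysed without exact conditional draws (Salomone et al. 2018; Lee and Santana-Gijzen 2024; Buchner 2026), and worst-case lower bounds are known for other oracles (Ge et al. 2020). Neither kind of result says how well one can do with a given kernel on a given problem.

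This paper answers that question. The main observation is that the Fisher information collected by an arbitrary algorithm is the Dirichlet form of an explicit random walk. For algorithms whose unbiasedness rests only on reversibility (Definition 2), it has four consequences:

1. Every such algorithm is matched by this walk within a factor 4 in cost times variance. The factor is 2 if the algorithm moves each prior draw at least once (Theorem 1).
2. The best efficiency is, up to a factor 4, the square of a transport cost between prior and posterior (Theorem 2).
3. No kernel and no such algorithm can estimate a small probability $p$ for less than $(2.276\ldots-o(1))\log^2(1/p)$ calls per unit of relative variance. For an evidence, $H$ replaces $\log(1/p)$. The constant is sharp (Theorem 3 and Proposition 7).
4. With the Gaussian kernel of fixed correlation $\rho$, the critical tail index is $2(1+\rho)/(1+3\rho)$, whereas it is 1 with exact conditional draws (Proposition 6).

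The lower bounds concern methods that use the prior and the kernel as black boxes. They do not apply to tailor-made importance sampling, or to other methods that use the prior density. Their conclusion, however, is about the actual variance on the problem at hand.

The ingredients of the walk are known. It is an umbrella sampler (Torrie and Valleau 1977) with the acceptance rule of Barker (1965), waste recycling (Frenkel 2004; Delmas and Jourdain 2009) and an artificial regeneration state (Brockwell and Kadane 2005). With weights depending on the level, it is close to diffusive nested sampling (Brewer et al. 2011) and split sampling (Birge et al. 2012).

The idea of treating the reference measure as a statistical unknown is due to Kong et al. (2003). The closest predecessor of Theorem 1 is Greenwood and Wefelmeyer (1999), who proved that symmetrised empirical averages are efficient for one observed trajectory of a reversible chain. Likelihood estimators combining several trajectories appear in Wu et al. (2016). The closest predecessor of Theorem 3 is Caracciolo et al. (1994), who bounded the autocorrelation time of a Metropolis chain by noting that its energy changes by $O(1)$ per step. To our knowledge, the bounds over all adaptive algorithms, the matching result and the sharp constants are new.

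Section 2 defines the estimator and Section 3 proves its near-optimality. Section 4 gives the universal lower bound, Section 5 treats heavy tails, and Section 6 presents an example in which the constants are attained. All proofs are in the Appendix.

## 2 Excursion estimator

Let $\pi$ be a probability on a standard Borel space $E$, and let $P$ be a Markov kernel such that $Q(du,dv)=\pi(du)P(u,dv)$ is symmetric. No irreducibility is assumed. We suppose $g\ge0$ and $0<m<\infty$. A *call* is one draw from $\pi$ or from some $P(u,\cdot)$.

### 2.1 Two-way random walk

A *weight* is a $\pi$-integrable function $w:E\to[1,\infty)$.

**Definition 1 (Excursion).** Draw $U_1\sim\pi$. For $t=1,2,\dots$:

- draw $V_t\sim P(U_t,\cdot)$;
- set $U_{t+1}=V_t$ with probability $w(V_t)/(w(U_t)+w(V_t))$, and $U_{t+1}=U_t$ otherwise;
- with probability $1/w(U_{t+1})$, set $T=t$ and stop.

Unlike the increasing random walk of Walter (2017), this walk can go down as well as up.

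### 2.2 Definition of the estimator

From one excursion compute
$$A=\sum_{t=1}^T\frac{g(U_t)+g(V_t)}{w(U_t)+w(V_t)},\qquad B=\sum_{t=1}^T\frac{2}{w(U_t)+w(V_t)} .$$
From $N\ge2$ independent excursions, which can be run in parallel, set
$$\widehat m_N=\frac1N\sum_iA_i-\frac1{N(N-1)}\sum_{i\ne j}A_i(B_j-1).$$

Let $\mathcal S$ be the set of bounded measurable symmetric functions on $E^2$. For $h\in\mathcal S$, let $\bar h(u)$ and $\sigma_h^2(u)$ be the mean and variance of $h(u,V)$ when $V\sim P(u,\cdot)$. For a number $\nu>0$ and an integrable function $\xi\ge0$, define
$$I_{\nu,\xi}(h)=\nu\operatorname{var}_\pi(\bar h)+\pi(\xi\sigma_h^2),$$
$$R(\nu,\xi)=\sup_{h\in\mathcal S}\big\{2\operatorname{cov}_\pi(g,\bar h)-I_{\nu,\xi}(h)\big\}=\sup_{h\in\mathcal S}\frac{\operatorname{cov}_\pi(g,\bar h)^2}{I_{\nu,\xi}(h)},$$
with $0/0=0$. The functional $R$ is non-increasing in both arguments, and $R(c\nu,c\xi)=R(\nu,\xi)/c$.

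**Proposition 1 (Statistical properties).** *For every weight, an excursion uses $1+\pi(w)$ calls on average, $\mathrm E[B]=1$, and $\mathrm E[A]=\mathrm E[\widehat m_N]=m$. If $R=R(1,w)$ is finite, then for every real $c$*
$$\operatorname{var}[A-cB]\le2R+(m-c)^2,\qquad \operatorname{var}[\widehat m_N]\le\frac{2R}N+\frac{4R+2m^2}{N(N-1)}.$$
*In that case $\sqrt N(\widehat m_N-m)$ is asymptotically normal, and the product of the expected cost and the variance of $\widehat m_N$ converges to*
$$\mathcal W(w):=(1+\pi(w))\operatorname{var}[A-mB]\le2(1+\pi(w))\,R(1,w).\tag{1}$$

## 3 Optimality

### 3.1 Valid algorithms

An *algorithm* makes calls one after another. Each call is a draw from the prior or a move from a point already obtained. The next call, the decision to stop and the output $Y$ may depend on the whole past, on additional randomness and on complete knowledge of $g$.

Let $\nu>0$ be the expected number of prior draws. The expected number of moves started from $du$ has a density $\xi$ with respect to $\pi$, because $\pi P=\pi$. We call $(\nu,\xi)$ the *effort* and $n=\nu+\pi(\xi)$ the *cost*, and we put $\mathcal W(Y)=n\operatorname{var}[Y]$.

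Some requirement must exclude the algorithm that simply outputs $m$. For $h\in\mathcal S$ and small $\varepsilon$, the pair
$$\pi_\varepsilon(du)=\frac{1+\varepsilon\bar h(u)}{1+\varepsilon\pi(\bar h)}\pi(du),\qquad P_\varepsilon(u,dv)=\frac{1+\varepsilon h(u,v)}{1+\varepsilon\bar h(u)}P(u,dv)\tag{2}$$
is again reversible.

**Definition 2 (Valid algorithm).** An algorithm of finite cost is *valid* if the following holds for each $h\in\mathcal S$ and all $\varepsilon$ in some neighbourhood of 0. When its calls are answered according to (2), it stops almost surely, $Y$ has mean $\pi_\varepsilon(g)$, and the second moment of $Y$ is bounded in $\varepsilon$.

Consider an algorithm that is unbiased for every reversible pair and makes a bounded number of calls. Its likelihood ratios under (2) are bounded, so it is valid as soon as its variance is finite. This covers annealed importance sampling, fixed-level splitting and sequential Monte Carlo with fixed targets (Del Moral 2004), when their Metropolis moves are proposed by $P$.

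### 3.2 Efficiency bound

**Theorem 1.** *Let $Y$ be a valid algorithm with effort $(\nu,\xi)$.*

1. *Its variance satisfies $\operatorname{var}[Y]\ge R(\nu,\xi)$.*
2. *With $w=\max(1,\xi/\nu)$, the estimator $\widehat m_N$ is valid and*
$$\mathcal W(w)\le2\Big(1+\frac\nu n\Big)\mathcal W(Y)\le4\,\mathcal W(Y).$$
*If every prior draw is moved at least once, then $\mathcal W(w)\le2\,\mathcal W(Y)$.*

*The bound in 1 is exact: for every bounded weight with $R(1,w)<\infty$, some valid algorithm has effort $(1,w)$ and variance $R(1,w)$.*

Thus, up to a constant, the performance of an algorithm is limited by where it spends its moves. Resampling, interaction between particles and the order of the moves cannot improve on the walk by more than this constant. The estimator attaining $R$ exactly uses a control variate that depends on the problem, whereas $\widehat m_N$ needs only $w$.

Algorithms with adaptive levels are usually biased. For them the bound holds in the local minimax sense.

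**Proposition 2 (Biased algorithms).** *Let $Y_k$ make at most $k$ calls. Suppose that, in probability under $(\pi,P)$, the number of prior draws divided by $k$ tends to $\nu>0$. Suppose also that, for every bounded $\varphi$, the sum of $\varphi$ over the starting points of the moves, divided by $k$, tends in probability to $\pi(\xi\varphi)$. Then*
$$\sup_{h\in\mathcal S}\ \lim_{c\to\infty}\ \liminf_{k\to\infty}\ \sup_{|\varepsilon|\le c/\sqrt k}k\,\mathrm E_\varepsilon\big[(Y_k-\pi_\varepsilon(g))^2\big]\ge R(\nu,\xi).$$

### 3.3 Optimal weights

Consider pairs $a\in L^2(\pi)$, $b\in L^1(Q)$ such that $\pi(a)=0$, $\int b(u,v)P(u,dv)=0$ for $\pi$-almost every $u$, and
$$a(u)+a(v)+b(u,v)+b(v,u)=g(u)+g(v)-2m\qquad Q\text{-a.e.}\tag{3}$$
Define, with $\inf\emptyset=\infty$,
$$\Delta=\inf_{(a,b)}\Big\{\|a\|_{L^2(\pi)}+\int\|b(u,\cdot)\|_{L^2(P(u,\cdot))}\,\pi(du)\Big\}.$$
This is a transport problem. The function $b$ carries part of the difference between $g\pi$ and $m\pi$ along the moves of $P$, and $a$ is the part left to classical Monte Carlo. Its derivation follows the duality of Elfving (1952) for optimal designs.

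**Theorem 2.** *One has $\inf_{\nu,\xi}(\nu+\pi(\xi))R(\nu,\xi)=\Delta^2$. Every valid algorithm satisfies $\mathcal W(Y)\ge\Delta^2$. For every $\Delta'>\Delta$ there is a weight for which $\widehat m_N$ is valid and $\mathcal W(w)\le4\Delta'^2$.*

### 3.4 Comparison with nested sampling and tempering

The optimal weight depends on the geometry of the problem. Much less is needed to compete with the usual methods. Let $p(u)=\mathrm P[X\ge g(u)]$ and, for a depth $D\ge0$, let
$$w_D=\min(1/p,\ e^D).$$
This is a truncation of the $1/k$ ensemble of Hesselbo and Stinchcombe (1995), who observed that it dominates every monotone ensemble. Theorem 1 turns that static observation into a comparison of variances.

**Corollary 1.** *Let $\xi$ be a non-decreasing function of $g$ with $\xi\le ne^D$, where $n=\nu+\pi(\xi)$. Then $R(1,w_D)\le nR(\nu,\xi)$, and every valid algorithm with this effort satisfies*
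$$\mathcal W(w_D)\le2(D+2)\,\mathcal W(Y).$$
*The same holds with $\liminf\mathcal W(Y_k)$ for valid algorithms whose rescaled efforts converge to $(\nu,\xi)$ against bounded test functions. It also holds when another non-negative integrand is estimated, with $w_D$ still built from $g$.*

Take a sequential Monte Carlo sampler with bounded incremental weights, whose targets $\pi_j$ have densities that are non-decreasing in $g$ and at most $e^D$. If it makes $b_j$ moves per particle at stage $j$, its effort per particle tends to $(1,\sum_jb_j\,d\pi_j/d\pi)$ by the law of large numbers (Del Moral 2004). So one walk competes with all such nested and tempering schedules at once.

The weights $w_D$ can be learnt by the walk itself. Put $y_0=-\infty$ and $\widehat w_k=\max\{2^j:0\le j\le k,\ g>y_j\}$. At stage $k=1,\dots,J$, run $N$ excursions with weight $\widehat w_{k-1}$. Let $\widehat p_x$ be the average of the sums $A$ for the integrand $1_{g>x}$, and set $y_k=\inf\{x:\widehat p_x\le2^{-k}\}$.

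**Proposition 3 (Pilot run).** *Let $X$ have a continuous cdf and let $G\ge1$. Suppose that $R(1,w_{\log(1/p_x)})\le Gp_x^2$ for the integrand $1_{g>x}$, whenever $p_x\ge2^{-J-1}$. Then, on an event of probability at least $1-45GJ/N$,*
$$\widehat w_J\ge\tfrac14\,w_{(J+2)\log2}\qquad\text{and}\qquad\pi(\widehat w_J)\le2J+2 .$$
*The expected number of calls made on this event is at most $3NJ^2$.*

By Corollary 1, the hypothesis holds if each $p_x$ can be estimated with $\mathcal W\le Gp_x^2$ by a valid monotone scheme of depth $\log(1/p_x)$.

### 3.5 Several kernels

Implementations often change the kernel with the level. The matching result extends to this case when the competitor's kernels are lazy.

Let $(P_\theta)$ be a countable family of $\pi$-reversible kernels, and let an algorithm call any of the kernels $(\mathrm{Id}+P_\theta)/2$, with efforts $\nu$ and $\xi_\theta$. Validity is now required along all perturbations that keep every kernel reversible for the prior and have densities $1+O(\varepsilon)$ uniformly. A sampler reversible for $\pi(\cdot\mid g>x)$ is an admissible $P_\theta$ once it is extended by the identity.

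Put $w_\theta=\xi_\theta/\nu$ and $W=\sum_\theta w_\theta$, and start a walk from $\pi$. At $u$, it stops with probability $1/(1+W(u))$. Otherwise it selects $\theta$ proportionally to $w_\theta(u)$, draws $v\sim P_\theta(u,\cdot)$, and moves there with probability $w_\theta(v)/(w_\theta(u)+w_\theta(v))$. Let $A$ and $B$ be the sums of $g/(1+W)$ and $1/(1+W)$ over its successive positions.

**Proposition 4.** *If $Y$ is valid, the resulting $\widehat m_N$ is unbiased, and its product of cost and variance converges to a limit at most $2\,\mathcal W(Y)$.*

## 4 A universal lower bound

We return to a single kernel. Let
$$H=\int\frac gm\log\frac gm\,d\pi,\qquad\lambda=\max_{s>0}\frac s{\cosh s}=0.6627\ldots$$
Here $H$ is Skilling's information. It equals $\log(1/p)$ when $g$ is the indicator of an event of probability $p$.

**Theorem 3.** *For every $\pi$, every $\pi$-reversible kernel and every $g$ with $5\le H<\infty$, all valid algorithms satisfy*
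$$\frac{\mathcal W(Y)}{m^2}\ \ge\ \frac{\Delta^2}{m^2}\ \ge\ \frac{(H-\log H-3)^2}{\lambda^2}.$$
*If $H=\infty$, then $\Delta=\infty$ and no valid algorithm exists.*

The kernel may be non-local and may have been designed for $g$. Since $\lambda^{-2}=2.276\ldots$, the cost $\log^2(1/p)$ of the ideal point process estimator can never be reached with one reversible kernel as $p\to0$. No valid use of tempering can lower its quadratic order.

## 5 Application to heavy-tailed random variables

By Theorem 2, a valid algorithm exists if and only if $\Delta<\infty$. This criterion takes the place of Walter's moment condition when conditional draws are replaced by Markov moves. We now make it explicit in two situations.

### 5.1 Kernels with spectral gaps

Assume that $X$ has a continuous cdf. Choose $x_0=0<x_1<\cdots$ so that $E_k=\{g>x_k\}$ has probability $2^{-k}$, and put $r_k=\mathrm E[(X-x_k)_+]$. Let $\gamma_k$ be the spectral gap of the kernel on $E_k$ that proposes from $P$ and rejects moves leaving $E_k$.

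**Proposition 5.** *If $w=1+\sum_kc_k2^k1_{E_k}$ with $c_k>0$ summable, then*
$$\pi(w)=1+\sum_kc_k,\qquad R(1,w)\le2\sum_k\frac{r_k^2}{c_k\gamma_k}.$$
*In particular:*

1. *Suppose $\gamma_k\ge2^{-k(\eta+o(1))}$ with $0\le\eta\le1$, all $\gamma_k$ are positive, and $\mathrm E[X^a]<\infty$ for some $a>2/(2-\eta)$. Then $c_k=(k+1)^{-2}$ gives finite variance and finite cost.*
2. *Suppose $\gamma_k\ge\gamma>0$ and $H<\infty$. Then a suitable $(c_k)$ gives $\mathcal W(w)\le72\,m^2(1+H)^2/\gamma$.*

With $\eta=0$, part 1 recovers the conclusion of Walter (2017) using one Markov move per step. Part 2 matches Theorem 3, for large $H$, up to a factor of order $1/\gamma$.

### 5.2 Exact threshold for the Gaussian kernel

Let $\pi=\mathcal N(0,I_d)$ and $P(u,\cdot)=\mathcal N(\rho u,(1-\rho^2)I_d)$ with $0<\rho<1$. This is the kernel used by Walter (2017), with its step held fixed. Set
$$\eta=\frac{1-\rho}{1+\rho},\qquad a^*=\frac2{2-\eta}=\frac{2(1+\rho)}{1+3\rho}.$$

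**Proposition 6 (Critical tail index).**

1. *For every $d$, every $g$ and every $x\ge4m$, valid algorithms satisfy $\mathcal W(Y)\ge\frac16(x-4m)^2p_x^{2-\eta}$. Hence none exists unless $p_x=O(x^{-a^*})$.*
2. *If $d=1$, $g$ is continuous and strictly increasing, and $\mathrm E[X^a]<\infty$ for some $a>a^*$, then $\widehat m_N$ is valid with the weight of Proposition 5.1.*

So a Pareto variable with index below $a^*$ is out of reach for this kernel, and no larger threshold has this property. The threshold runs from 2, the value for classical Monte Carlo, as $\rho\to0$, down to the ideal value 1 as $\rho\to1$.

## 6 Example

Let $s=2.399\ldots$ be such that $s/2$ attains the maximum defining $\lambda$, and let $q=1/(1+e^s)$. On $\{0,1,\dots\}$ take $\pi(k)=(1-e^{-s})e^{-sk}$. Let $P$ move up by one with probability $q$. Otherwise it moves down by one, or stays put at 0.

Take $g=1_{k\ge\ell}$, so that $H=s\ell$, and $w(k)=e^{s\min(k,\ell)}$, which is $w_H$.

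**Proposition 7 (Sharpness).** *As $\ell\to\infty$, there are valid algorithms with $\mathcal W(Y)\sim m^2H^2/\lambda^2$, while $\mathcal W(w)\sim2m^2H^2/\lambda^2$.*

Thus the constant of Theorem 3 cannot be improved, and neither can the factor 2 in (1).

## 7 Conclusion

For methods that rely only on the reversibility of a kernel, the best efficiency lies between $\Delta^2$ and $4\Delta^2$, and a weighted random walk approaches the upper value or does better. The walk keeps the attractive features of randomised nested sampling: it is unbiased, it ends without a stopping criterion, and it runs in parallel. It needs no conditional simulator.

The optimal weights depend on the problem, and we have shown how to learn only those of Corollary 1. Theorem 3 is restricted to one kernel, which may be a fixed mixture. The boundary case $a=a^*$ of Proposition 6 is left open.

## Appendix

**Lemma 1.** *Let $\mu$ be a finite measure and $K$ a sub-Markov kernel that is self-adjoint on $L^2(\mu)$. Suppose $\kappa=1-K1>0$ and $\mu(\kappa)=1$. Let $Z_1,\dots,Z_T$ be the killed chain started from $\kappa\mu$. Then $\mathrm E\sum_t\varphi(Z_t)=\mu(\varphi)$ for $\varphi\ge0$. Put*
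$$M(\varphi)=\sup_{h\text{ bounded}}\{2\mu(\varphi h)-\langle h,(1-K)h\rangle\}.$$
*If $F\ge0$ is integrable and $F_c=F-c\kappa$ satisfies $M(F_c)<\infty$, then*
$$\mathrm E\Big[\Big(\sum_tF_c(Z_t)\Big)^2\Big]=2M(F_c)-\|F_c\|^2.\tag{4}$$

*Proof.* The function $z=\lim K^t1$ satisfies $Kz=z$. Hence $\langle\kappa,z\rangle=\langle1,(1-K)z\rangle=0$, and $z=0$ almost everywhere. Therefore $\sum_{t\ge0}K^t\kappa=1$, and self-adjointness gives the occupation formula.

Since $1-K\le2$, finiteness of $M(\varphi)$ implies $\varphi\in L^2(\mu)$. The spectral theorem then gives
$$M(\varphi)=\lim_{y\uparrow1}\sum_{k\ge0}y^k\langle\varphi,K^k\varphi\rangle .$$
Now $\sqrt M$ is a seminorm and $M(\kappa)=1$. So $\varphi=F+|c|\kappa\ge|F_c|$ has $M(\varphi)<\infty$, and $\sum_k\langle\varphi,K^k\varphi\rangle$ is finite. We may therefore expand the square in (4) by Fubini's theorem. The Markov property and the occupation formula give $2\sum_{k\ge0}\langle F_c,K^kF_c\rangle-\|F_c\|^2$. ∎

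**Proof of Proposition 1.** Apply Lemma 1 to the unordered pairs $Z_t=\{U_t,V_t\}$, with
$$\mu=\frac{w(u)+w(v)}2\,Q,\qquad Kh(u,v)=\frac{(w(u)-1)\bar h(u)+(w(v)-1)\bar h(v)}{w(u)+w(v)}.$$
Here $\kappa=2/(w(u)+w(v))$ and $\kappa\mu=Q$. Also $\langle h_1,Kh_2\rangle=\pi((w-1)\bar h_1\bar h_2)$ is symmetric, and
$$\langle h,(1-K)h\rangle=\pi(w\sigma_h^2)+\pi(\bar h^2)=I_{1,w}(h)+\pi(\bar h)^2.\tag{5}$$
Take $F=(g(u)+g(v))/(w(u)+w(v))$. The occupation formula gives $\mathrm E[T]=\pi(w)$, $\mathrm E[A]=m$ and $\mathrm E[B]=1$. Counting the first move and the later ones separately, it also gives
$$\mathrm E\sum_{t\le T}\varphi(U_t)=\pi(\varphi)+\pi((w-1)\varphi)=\pi(w\varphi).$$
So an excursion has effort $(1,w)$.

Next, $\mu(F_ch)=\operatorname{cov}_\pi(g,\bar h)+(m-c)\pi(\bar h)$. Adding a constant to $h$ changes $\pi(\bar h)$ but neither the covariance nor $I_{1,w}(h)$. With (5), this yields $M(F_c)=R+(m-c)^2$. Now (4) bounds $\operatorname{var}[A-cB]$. Applied to $\kappa$, it gives $\operatorname{var}[B]\le1$.

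Finally,
$$\widehat m_N-m=\frac1N\sum_i(A_i-mB_i)-\frac1{N(N-1)}\sum_{i\ne j}(A_i-m)(B_j-1).$$
Both terms are centred. When $R<\infty$ they are orthogonal, and the second has variance at most $2\operatorname{var}[A]\operatorname{var}[B]/(N(N-1))$. The remaining claims follow. ∎

**Proof of Theorem 1.** *Part 1.* This is a sequential information inequality in the manner of Wolfowitz (1947). We check that Definition 2 provides enough regularity.

Fix $h$ and let $\tau$ be the number of calls. The likelihood ratio of (2) after $k\le\tau$ calls is
$$L_k=\prod_{t\le k}\Big(1+\frac{\varepsilon s_t}{1+\varepsilon c_t}\Big).$$
For a prior draw $u$, $c_t=\pi(\bar h)$ and $s_t=\bar h(u)-c_t$. For a move from $u$ to $v$, $c_t=\bar h(u)$ and $s_t=h(u,v)-c_t$. The $c_t$ are bounded and predictable, and the $s_t$ are bounded martingale differences. Since $\mathrm E[\tau]<\infty$, the sum $S=\sum_{t\le\tau}s_t$ converges in $L^2$ and $\mathrm E[S^2]=I_{\nu,\xi}(h)$.

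We claim that $D_\varepsilon=(\sqrt{L_\tau}-1)/\varepsilon$ tends to $S/2$ in $L^2$. Define $D_{\varepsilon,k}$ in the same way with $\tau\wedge k$. For fixed $k$, it converges boundedly to $\frac12\sum_{t\le\tau\wedge k}s_t$.

Apply $(\sqrt z-1)^2\le z-1-\log z$ to $z=L_\tau/L_{\tau\wedge k}$, conditionally on the first $k$ calls. This ratio has conditional mean at most 1. Each of its factors contributes at most $C\varepsilon^2$ to the conditional mean of $-\log z$, with $C$ depending only on $h$. Hence
$$\mathrm E[(D_\varepsilon-D_{\varepsilon,k})^2]\le C(1+C|\varepsilon|)^k\,\mathrm E[(\tau-k)_+].$$
Letting $\varepsilon\to0$ and then $k\to\infty$ proves the claim.

By validity,
$$\frac{\pi_\varepsilon(g)-m}\varepsilon=\mathrm E\big[(Y-m)(\sqrt{L_\tau}+1)D_\varepsilon\big].$$
The factor $(Y-m)(\sqrt{L_\tau}+1)$ is bounded in $L^2$ and tends almost surely to $2(Y-m)$, so it converges weakly. In the limit, $\operatorname{cov}_\pi(g,\bar h)=\mathrm E[(Y-m)S]$. The Cauchy–Schwarz inequality concludes.

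*Part 2.* We have $R(1,w)\le R(1,\xi/\nu)\le\nu\operatorname{var}[Y]$ and $1+\pi(w)\le(n+\nu)/\nu$. If every draw is moved, then $\xi\ge\nu$ and $1+\pi(w)=n/\nu$. Both bounds now follow from (1).

We show that $\widehat m_N$ is valid whenever $R(1,w)<\infty$. Proposition 1 gives unbiasedness under (2). The form (5) equals
$$\min_{c(\cdot)}\int\big[(w(u)-1)(h-c(u))^2+h^2\big]\,dQ .$$
Also $\mu(Fh)=\int g(u)h\,dQ$, and the supremum defining $M(F)$ may be restricted to $h\ge0$. Multiplying $Q$ by a density in $[1/2,2]$ therefore multiplies $M(F)$ by at most 8. By (4), the second moments stay bounded.

*Exactness.* If $w$ is bounded, then $K1\le1-1/\sup w$, so $h=(1-K)^{-1}F_m$ exists in $L^2(\mu)$. It satisfies $\pi(\bar h)=\langle\kappa,h\rangle=\mu(F_m)=0$. Run one excursion and output
$$Y=m+\bar h(U_1)+\sum_{t\le T}\big(h(U_t,V_t)-\bar h(U_t)\big).$$
This is a Poisson-equation control variate, as in Delmas and Jourdain (2009). Under $(\pi,P)$ the random terms are martingale differences, so $\operatorname{var}[Y]=\langle h,(1-K)h\rangle=R(1,w)$ by (5).

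Now keep $m,h,\bar h,K$ fixed and answer the calls by (2), with joint law $Q_\varepsilon$. The effort is still $(1,w)$, and $Q_\varepsilon$ is symmetric. Hence
$$\begin{aligned}\mathrm E_\varepsilon[Y]-m&=\int\big[w(u)h-(w(u)-1)\bar h(u)\big]\,dQ_\varepsilon\\&=\int\frac{w(u)+w(v)}2\,(1-K)h\;dQ_\varepsilon=\pi_\varepsilon(g)-m .\end{aligned}$$
On $\{T\ge t\}$, the pair $Z_t$ has density at most $C(1-1/\sup w)^{t-1}$ with respect to $Q$, uniformly for small $\varepsilon$. Minkowski's inequality then bounds $\mathrm E_\varepsilon[Y^2]$. ∎

**Proof of Proposition 2.** Fix $h$ with $I=I_{\nu,\xi}(h)>0$; the other $h$ contribute nothing to $R$. By hypothesis, the predictable variation of $k^{-1/2}\sum s_t$ tends to $I$ in probability. For $\varepsilon=y/\sqrt k$, a Taylor expansion and the martingale law of large numbers give
$$\log L_\tau=yk^{-1/2}\sum_ts_t-\tfrac12y^2I+o_{\mathrm P}(1).$$
By the martingale central limit theorem, the model is locally asymptotically normal with information $I$. Moreover $\sqrt k(\pi_\varepsilon(g)-m)\to y\operatorname{cov}_\pi(g,\bar h)$. The local asymptotic minimax theorem (Ibragimov and Has'minskii 1981, Section II.12) bounds the limiting local quadratic risk below by $\operatorname{cov}_\pi(g,\bar h)^2/I$. ∎

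**Proof of Theorem 2.** Suppose $R(\nu,\xi)<\infty$. Map $h\in\mathcal S$ to
$$\big(\sqrt\nu\,(\bar h-\pi(\bar h)),\ \sqrt{\xi(u)}\,(h-\bar h(u))\big)\in L^2(\pi)\times L^2(Q).$$
This vector has squared norm $I_{\nu,\xi}(h)$. By the Riesz theorem, $\operatorname{cov}_\pi(g,\bar h)$ is its inner product with some $(a_0,b_0)$ in the closure of the range, of squared norm $R(\nu,\xi)$.

The functions $a=\sqrt\nu\,a_0$ and $b=\sqrt{\xi(u)}\,b_0$ are integrable and inherit the centring conditions. They satisfy
$$\int(g(u)-m)h\,dQ=\int(a(u)+b(u,v))h\,dQ\qquad\text{for all }h\in\mathcal S,\tag{6}$$
which is equivalent to (3). The Cauchy–Schwarz inequality gives
$$\Delta\le\sqrt\nu\,\|a_0\|+\sqrt{\pi(\xi)}\,\|b_0\|\le\sqrt{nR(\nu,\xi)}.$$
With Theorem 1, this proves the lower bounds.

Conversely, take $(a,b)$ of finite cost. Put $\beta(u)=\|b(u,\cdot)\|_{L^2(P(u,\cdot))}$ and let $\alpha>\|a\|$. By (6) and the centring conditions,
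$$|\operatorname{cov}_\pi(g,\bar h)|\le\alpha\sqrt{\operatorname{var}_\pi(\bar h)}+\pi(\beta\sigma_h).$$
Hence $R(1,\beta/\alpha)\le\alpha(\alpha+\pi(\beta))$, and the effort $(1,\beta/\alpha)$ has $nR\le(\alpha+\pi(\beta))^2$. For $w=1+\beta/\alpha$, inequality (1) gives $\mathcal W(w)\le4(\alpha+\pi(\beta))^2$. ∎

**Proof of Corollary 1.** Monotonicity gives $\xi(u)p(u)\le\pi(\xi)\le n$, so $\xi\le nw_D$. Thus
$$R(\nu,\xi)\ge R(n,nw_D)=R(1,w_D)/n .$$
Since $\mathrm P[p(U)\le t]\le t$, we have $\pi(w_D)\le1+D$. Conclude with (1) and Theorem 1. For sequences, note that $R$ is a supremum of continuous functions of the effort, hence lower semicontinuous. The integrand played no role. ∎

**Proof of Proposition 3.** Call stage $j$ good if $2^{-j-1}\le p_{y_j}\le2^{-j+1}$. Suppose stages $1,\dots,k$ are good. Then $p(u)<2^{-j-1}$ implies $g(u)>y_j$ for $j\le k$. Consequently
$$\widehat w_k\ge\tfrac14\min(1/p,\ 2^{k+2}),\qquad\pi(\widehat w_k)\le\sum_{j\le k}2^jp_{y_j}\le2k+2 .$$

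Now condition on the first $k-1$ stages, assumed good. Choose $x'<x''$ with $p_{x'}=2^{-k+1}$ and $p_{x''}=2^{-k-1}$. At both levels $R(1,\widehat w_{k-1})\le4Gp_x^2$, so $\operatorname{var}[\widehat p_x]\le9Gp_x^2/N$ by Proposition 1.

By Chebyshev's inequality, $\widehat p_{x'}>2^{-k}\ge\widehat p_{x''}$ except with probability at most $(36+9)G/N$. As $\widehat p_x$ is non-increasing in $x$, stage $k$ is then good. Its conditional expected cost is at most $N(1+2k)$. Sum over $k$. ∎

**Proof of Proposition 4.** Write $Q_\theta=\pi\otimes P_\theta$. Take a bounded $f$ with $\pi(f)=0$ and set
$$h_\theta(u,v)=\frac{w_\theta(u)f(u)+w_\theta(v)f(v)}{w_\theta(u)+w_\theta(v)},$$
with $0/0=0$. Let $\bar h_\theta(u)$ be its mean under $P_\theta(u,\cdot)$. The Markov kernels
$$\frac{(1+\varepsilon h_\theta(u,v))P_\theta(u,dv)+\big(1+\varepsilon(2f(u)-\bar h_\theta(u))\big)\delta_u(dv)}{2(1+\varepsilon f(u))}$$
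are all reversible for $(1+\varepsilon f)\pi$.

Add to the record of each call which of the two components was used; the algorithm ignores this information. The score is then $h_\theta-f(u)$ or $f(u)-\bar h_\theta(u)$. Its conditional second moment is at most $\int(h_\theta-f(u))^2P_\theta(u,dv)$. After symmetrisation, the proof of Theorem 1.1 gives $\operatorname{cov}_\pi(g,f)^2\le\nu\operatorname{var}[Y]\,\mathcal E(f)$, where
$$\mathcal E(f)=\pi(f^2)+\frac12\sum_\theta\int\frac{w_\theta(u)w_\theta(v)}{w_\theta(u)+w_\theta(v)}(f(u)-f(v))^2\,dQ_\theta .$$
Centring decreases $\mathcal E$, so the inequality extends to every bounded $f$.

Now $\mathcal E$ is the Dirichlet form of the walk, with $\mu=(1+W)\pi$, $\kappa=1/(1+W)$ and $F=g\kappa$. Lemma 1 gives unbiasedness and $\operatorname{var}[A-mB]\le2\nu\operatorname{var}[Y]$. An excursion costs $1+\pi(W)=n/\nu$. Conclude as in Proposition 1. ∎

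**Proof of Theorem 3.** Fix an effort of cost $n$, a number $\delta\in(0,1]$ and a truncation level $t>0$. Put
$$z=\frac\xi n+\delta\frac gm,\qquad\varphi=\min\big(t,\log_+(z/5)\big),\qquad h=\frac{z\varphi+z'\varphi'}{z+z'} .$$
Unprimed functions are evaluated at $u$ and primed ones at $v$, and $h=0$ if $z=z'=0$. Note that $\pi(z)\le2$ and $|\varphi-\varphi'|\le|\log(z/z')|$.

*Information.* With $y=\frac12\log(z/z')$,
$$z(h-\varphi)^2+z'(h-\varphi')^2=\frac{zz'}{z+z'}(\varphi-\varphi')^2\le(z+z')\frac{y^2}{\cosh^2y}\le\lambda^2(z+z').$$
The left side vanishes if $zz'=0$. Integrating against $Q$ gives
$$\pi(\xi\sigma_h^2)\le n\lambda^2\pi(z)=\lambda^2(\pi(\xi)+n\delta).$$
Since $h^2\le\varphi^2+\varphi'^2$ and $\log_+^2x\le4x/e^2$,
$$\operatorname{var}_\pi(\bar h)\le2\pi(\varphi^2)\le\frac{16}{5e^2}<0.434<\lambda^2 .$$
Therefore $I_{\nu,\xi}(h)\le n\lambda^2(1+\delta)$.

*Covariance.* If $\varphi>\varphi'$, then $z>z'$ and
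$$\varphi-h=\frac{z'}{z+z'}(\varphi-\varphi')\le\frac{z'}z\log\frac z{z'}\le\frac1e .$$
Thus $\bar h\ge\varphi-1/e$. Since $\log_+x\le x/e$, we also have $\pi(\bar h)\le2\pi(\varphi)\le4/(5e)$. Hence
$$\frac{\operatorname{cov}_\pi(g,\bar h)}m\ge\pi\Big(\frac gm\varphi\Big)-\frac9{5e}.$$
As $t\to\infty$, the first term increases to a limit at least $H+\log(\delta/5)$. Because $\log5+9/(5e)<2.3$,
$$\frac{\sqrt{nR(\nu,\xi)}}m\ge\frac{H-\log(1/\delta)-2.3}{\lambda\sqrt{1+\delta}} .$$
If $H=\infty$, take $\delta=1$. Otherwise take $\delta=1/H$ and use $x/\sqrt{1+1/H}\ge x-\frac12$ for $0\le x\le H$. Theorem 2 concludes. ∎

**Proof of Proposition 5.** Let $f=\bar h$, and let $s_k^2$ be the variance of $f$ under $\pi(\cdot\mid E_k)$. By definition of the gap,
$$\frac12\int_{E_k^2}(f(u)-f(v))^2\,dQ\ge\gamma_k2^{-k}s_k^2 .$$
Symmetrising $\pi(w\sigma_h^2)$ and minimising over the value of $h(u,v)$ gives
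$$\pi(w\sigma_h^2)\ge\frac14\int\min(w(u),w(v))\,(f(u)-f(v))^2\,dQ\ge\frac12\sum_kc_k\gamma_ks_k^2 .$$

Conditioning on an event of probability at least $1/2$ moves a mean by at most one standard deviation. Hence, for $x_k\le x<x_{k+1}$,
$$|\pi(f\mid g>x)-\pi(f)|\le s_0+\dots+s_k .$$
Integrating against $p_x\,dx$ yields $|\operatorname{cov}_\pi(g,f)|\le\sum_kr_ks_k$. The Cauchy–Schwarz inequality gives the bound on $R$.

For part 1, Hölder's inequality gives $r_k\le\|X\|_a2^{-k(1-1/a)}$, and $2(1-1/a)>\eta$.

For part 2, let $\Sigma=\sum r_k$ and $c_k=2r_k/\Sigma$. Then (1) gives $\mathcal W(w)\le8\Sigma^2/\gamma$. Since $p(U)$ is uniform, $\pi(p^{-1/2})=2$, and the entropy inequality gives $\pi(g\log(1/p))\le2m(H+\log2)$. Therefore
$$\Sigma\le\pi\big(g\,(1+\log_2(1/p))\big)\le3m(1+H).\qquad∎$$

**Proof of Proposition 6.** *Part 1.* Assume $p_x>0$ and let $S=\{g>x\}\cup\{\xi>n/p_x\}$, so that $\pi(S)\le2p_x$. Let $h(u,v)$ be the indicator that $u$ or $v$ lies in $S$. Then $\bar h=1$ on $S$ and $\pi(\bar h)\le4p_x$. It follows that
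$$\operatorname{cov}_\pi(g,\bar h)\ge(x-4m)p_x,\qquad\operatorname{var}_\pi(\bar h)\le4p_x .$$
Moreover $\sigma_h^2=0$ on $S$, and $\sigma_h^2\le P1_S$ elsewhere. Gaussian hypercontractivity (Nelson 1973) states that $\pi(f_1Pf_2)\le\|f_1\|_{1+\rho}\|f_2\|_{1+\rho}$. Hence
$$\pi(\xi\sigma_h^2)\le\|\xi1_{S^c}\|_{1+\rho}\,\|1_S\|_{1+\rho}\le np_x^{-\rho/(1+\rho)}(2p_x)^{1/(1+\rho)}\le2np_x^\eta .$$
So $I_{\nu,\xi}(h)\le6np_x^\eta$, and Theorem 1 applies.

*Part 2.* Here $E_k=(\beta_k,\infty)$, and $\gamma_0=1-\rho$. For $k\ge1$ the acceptance probability $\alpha(u)=P(u,E_k)$ is at least $\alpha_k=\Phi(-\sqrt\eta\,\beta_k)$ on $E_k$, and $\alpha_k=2^{-k(\eta+o(1))}$.

The kernel $\widetilde P(u,\cdot)=P(u,\cdot\mid E_k)$ is reversible for $\alpha1_{E_k}\pi$. For Lipschitz $f$ and $V\sim\widetilde P(u,\cdot)$,
$$\big|(\widetilde Pf)'(u)\big|=\frac\rho{1-\rho^2}\,|\operatorname{cov}(f(V),V)|\le\rho\operatorname{Lip}(f),$$
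because restricting a normal law to a half-line reduces its variance. So the stationary variance of $\widetilde P^tf$ is $O(\rho^{2t})$. By the spectral theorem and the density of Lipschitz functions, $\widetilde P$ has gap at least $1-\rho$. This means
$$\frac12\int_{E_k^2}(f(u)-f(v))^2\,dQ\ge(1-\rho)\min_c\int_{E_k}(f-c)^2\alpha\,d\pi .$$
Thus $\gamma_k\ge(1-\rho)\alpha_k$, and Proposition 5.1 applies. ∎

**Proof of Proposition 7.** Put $\omega_k=\min(1,e^{-s(k-\ell)})$ and $\Omega=\sum_k\omega_k=\ell+O(1)$. Then $w(k)\pi(k)=(1-e^{-s})\omega_k$. For $h\in\mathcal S$ let $d_k=h(k,k+1)-h(k,(k-1)_+)$. We have
$$\sigma_h^2(k)=q(1-q)d_k^2,\qquad\bar h(k+1)-\bar h(k)=(1-q)d_k+qd_{k+1}.$$
Summation by parts gives
$$\frac{\operatorname{cov}_\pi(g,\bar h)}m=\sum_k\big(\bar h(k+1)-\bar h(k)\big)\big(\mathrm P[U>k\mid U\ge\ell]-\mathrm P[U>k]\big).$$
The last factor lies in $[0,\omega_{k+1}]$, so the sum is at most $\sum_k\omega_k|d_k|$ in absolute value. By the Cauchy–Schwarz inequality and the identity $s^2q(1-q)=\lambda^2$,
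$$\pi(w)R(1,w)\le\frac{m^2\Omega^2}{q(1-q)}\sim\frac{m^2H^2}{\lambda^2}.$$
The weight is bounded and $\pi(w)\to\infty$. The exactness statement of Theorem 1, together with Theorem 3, proves the first claim. It also shows that $R(1,w)/m^2\to\infty$.

Finally, $\|F_m\|^2\le\pi((g-m)^2/w)\le2m^2$. By (4), $\operatorname{var}[A-mB]\sim2R(1,w)$, which proves the second claim. ∎
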